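# Subadditivity of Probability Divergences on Markov Random Fields Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A GAN with local discriminators compares real and generated data on small sets of variables, which we call windows. Such training is justified when the divergence is *subadditive*, meaning that its values on the windows bound its value on the joint distributions. For Bayes-nets, a simple rule tells which windows suffice. We ask for the corresponding rule on Markov Random Fields (MRFs), and prove that no algorithmic rule exists. Given a graph and a family of windows, it is undecidable whether Jensen-Shannon divergence, squared Hellinger distance or Total Variation distance is linearly subadditive. This holds for graphs of treewidth 7, windows of at most 41 variables, and strictly positive pairwise MRFs. It holds even under the promise that either a linear bound is valid for all MRFs, or nearly singular MRFs can be arbitrarily close on every window. When a linear bound is valid, its best constant can exceed any computable function of the number of variables. The proof encodes the word problem for groups in the placement of the windows.

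## 1 Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) fit a distribution $Q$ to a target $P$ by minimizing a divergence that a discriminator estimates. When the conditional independence graph of $P$ is known, Ding, Daskalakis and Feizi (2021) propose to use several small discriminators, each observing a window $S$ of variables. The generator then minimizes $\sum_S\delta(P_S,Q_S)$. This controls the joint distribution if

$$\delta(P,Q)\le\alpha\sum_{S}\delta(P_S,Q_S)\tag{1}$$

for all $P,Q$ that respect the graph, with $\alpha$ independent of $P$ and $Q$. One of their motivating questions is which windows the discriminators should be given.

On Bayes-nets the answer is simple. For the common divergences, (1) holds when each node lies in a window together with its parents (Daskalakis and Pan, 2017; Ding et al., 2021). The condition is also necessary. If it fails at some node, let that node be the parity of its parents under $P$ and the opposite parity under $Q$, with all other nodes independent fair bits.

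On MRFs, Ding et al. give two partial answers. Windows on the maximal cliques yield bounds whose proofs depend on the regularity of the potentials. Larger windows, built from the separators of a breadth-first search, yield bounds that are free of the potentials. In this paper, we ask: which families of windows satisfy (1) on a given undirected graph? One might expect a criterion in terms of separators or tree decompositions. We prove that

- the question is undecidable for Jensen-Shannon divergence, squared Hellinger distance and Total Variation distance, even with windows of bounded size on graphs of bounded degree and treewidth (Theorem 1);
- when the answer is yes, no computable function of the number of variables bounds the best $\alpha$ (Corollary 2);
- the question remains undecidable when the discriminators estimate KL or Symmetric KL divergence and the goal is to bound the joint Hellinger or Jensen-Shannon divergence (Theorem 3).

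The graphs we use are subdivisions of one fixed multigraph on eight nodes. The difficulty lies entirely in where the windows are placed.

## 2 Related Works

Hellinger subadditivity on Bayes-nets is due to Daskalakis and Pan (2017). Ding et al. (2021) extended it to other divergences and applied it to GANs, and Birmpa and Hall (2026) treat interpolative divergences on Bayes-nets. Straszak and Vishnoi (2019) bound the sensitivity of maximum-entropy distributions to their marginals, in terms of the facets of a fixed marginal polytope. These works give sufficient conditions for stability. We show that no decidable condition is both necessary and sufficient on MRFs.

Conditional independence implication is undecidable (Li, 2023; Kühne and Yashfe, 2022), even when the hypotheses are two Bayes-net structures (Li, 2024). Those reductions encode algebra in the independence hypotheses. Here the only independence hypothesis is one undirected graph, whose implications can be read off by graph separation. Moreover, our counterexamples must be strictly positive and must factorize over edges.

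The proof borrows several ideas. Encoding a word problem by two commuting copies of a free group is due to Mihailova (1958). Kharlampovich's (1981) group was used for other approximation problems by Slofstra (2019) and by Kühne and Yashfe (2022). Groups whose relations survive the deletion of generators are studied by Auinger, Bitterlich and Otto (2022). Our height models are inspired by Morse functions on cube complexes (Bestvina and Brady, 1997) and by the canonical completion of Haglund and Wise (2008). Touching connected sets come from the theory of treewidth (Seymour and Thomas, 1993). Lemma 5(3) is a form of the cut-and-paste property of Bar-Yossef et al. (2004). The two external theorems that we use are stated in Appendix A.6.

## 3 Notation

Each node of an undirected graph $G$ carries a variable with values in a finite set or in $\mathbb R^d$. Distributions have densities with respect to a product measure. A distribution is an *MRF on $G$* if $X_A\perp X_B\mid X_C$ whenever $C$ separates $A$ from $B$. A *positive pairwise MRF* has finite alphabets and is proportional to a product of strictly positive functions of single nodes and edges. The marginal of $P$ on $S$ is $P_S$.

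We write $\mathrm{TV}=\frac12\int|P-Q|$, $\mathrm H^2=1-\int\sqrt{PQ}$ and $\mathrm{SKL}(P,Q)=\mathrm{KL}(P,Q)+\mathrm{KL}(Q,P)$. The Jensen-Shannon divergence satisfies $(\ln2)\mathrm H^2\le\mathrm{JS}\le\mathrm H^2$ (see Ding et al., 2021). Also, $\mathrm H^2\le\mathrm{KL}$ and $1-\sqrt{1-\mathrm{TV}^2}\le\mathrm H^2\le\mathrm{TV}$.

For a set of nodes $R$, let $\partial R$ be the set of its neighbors outside $R$. Two sets *touch* if they intersect or are joined by an edge.

The graph $G_L$ has eight *hubs*. Each pair of hubs is joined by two paths, called *tapes*, with $L$ interior nodes each. So $G_L$ has $8+56L$ nodes, maximum degree 14 and treewidth 7.

## 4 Subadditivity of Discriminator Designs on MRFs

A *design* is a graph $G$ with a family $\mathcal S$ of windows. It is *narrow* if $G=G_L$ for some $L$ and each window has at most 41 nodes.

**Definition 1 (Sound and Blind Designs).** A design is *sound* if, for some $\alpha<\infty$, inequality (1) holds for each $\delta\in\{\mathrm{TV},\mathrm H^2,\mathrm{JS}\}$ and all MRFs $P,Q$ on $G$. It is *blind* if, for every $\varepsilon>0$, there are positive pairwise MRFs $P,Q$ on $G$ with

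$$\mathrm{TV}(P,Q)\ge1-\varepsilon\qquad\text{and}\qquad\mathrm{TV}(P_S,Q_S)\le\varepsilon\quad\text{for all }S\in\mathcal S.$$

It is *strongly blind* if the same holds with $\mathrm{SKL}(P_S,Q_S)\le\varepsilon$ on the windows.

A blind design violates (1) for all three divergences and every $\alpha$. It does so even if any fixed additive error below $\ln2$ is allowed.

**Theorem 1.** *There is a computable sequence of narrow designs, each of them either sound or blind, such that no algorithm decides which terms are sound.*

Soundness refers to all MRFs, while blindness is witnessed by positive pairwise ones. Linear subadditivity is therefore undecidable for every class of MRFs between these two. The same goes for the weaker requirement that vanishing window divergences force a vanishing joint divergence.

The proof also shows that a sound design may give a useless guarantee.

**Corollary 2.** *For every computable $B:\mathbb N\to\mathbb N_{>0}$, there are a sound narrow design, on $n$ nodes say, and positive pairwise MRFs $P,Q$ on its graph with*

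$$\mathrm{TV}(P,Q)>\tfrac12\qquad\text{and}\qquad\mathrm{TV}(P_S,Q_S)<1/B(n)\quad\text{for all }S\in\mathcal S.$$

*In particular, the best constant $\alpha$ of a sound design has no computable upper bound in terms of $n$.*

Stronger local divergences do not remove the difficulty.

**Theorem 3.** *No decidable set of designs contains every sound narrow design and no strongly blind narrow design. Hence, for $\delta\in\{\mathrm{KL},\mathrm{SKL}\}$ and $\delta'\in\{\mathrm H^2,\mathrm{JS}\}$, it is undecidable whether a narrow design satisfies $\delta'(P,Q)\le\alpha\sum_S\delta(P_S,Q_S)$ for some $\alpha$ and all MRFs $P,Q$.*

These three results are proved in Appendix A.6 from the reduction in the next section.

## 5 Designs from Group Presentations

To each connected set of nodes we attach an invertible operator. It replaces the conditional law of $Q$ on that set by the conditional law of $P$. Sets that do not touch give commuting operators. Closeness on a window says that a certain product of these operators takes $Q$ nearly to $P$. Such statements can encode group relations.

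The converse is the harder direction. We must turn approximate permutation actions of the group into positive pairwise MRFs that no window can tell apart.

### 5.1 Templates

**Definition 2 (Template).** A template consists of a finite set $V$ of *letters*, a symmetric relation on distinct letters called *commuting*, and a family of *contexts*. Each context is a set of two or three pairwise commuting letters. The letters are partitioned into eight *types*, such that:

- **(T1)** letters of the same type do not commute;
- **(T2)** the commuting pairs between any two types form a disjoint union of complete bipartite graphs, possibly with isolated vertices;
- **(T3)** for any two types, some context contains no letter of either type.

A template defines a design on $G_L$ with $L=|V|$, as follows. Identify the types with the hubs. For types $\tau<\tau'$, number the nodes of both tapes $0,\dots,L+1$ from $\tau$ to $\tau'$. Number the components of the bipartite graph in (T2) by distinct elements of $\{1,\dots,L\}$, and let $\nu(v)$ be the number of the component of $v$.

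The *cut point* of a letter $v$ of type $\tau$ or $\tau'$ is node $\nu(v)$ on the first tape and node $L+1-\nu(v)$ on the second. Each letter thus has 14 cut points. Its *region* $R_v$ consists of its hub and the nodes strictly between that hub and its cut points, on the respective tapes. The region is connected, and $\partial R_v$ is the set of cut points.

The windows are of two kinds:

- for each context $I$, the set $S_I$ consisting of the cut points of the letters in $I$ and the hubs of the types absent from $I$;
- for each tape, the triples of its nodes $\{0,j,j+1\}$ with $1\le j\le L$.

**Lemma 4.** *The design is narrow. Distinct letters commute if and only if their regions do not touch. Every window is disjoint from $\bigcup_{v\in I}R_v$ for some context $I$.*

### 5.2 From MRFs to Operators

Let $\rho(P,Q)$ denote either $\|P-Q\|_1$ or $\|\sqrt P-\sqrt Q\|_2$. In the first case let $p,q\in L^1$ be the two densities. In the second let $p,q\in L^2$ be their square roots. Put $\Delta=\max_{S\in\mathcal S}\rho(P_S,Q_S)$.

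**Lemma 5.** *For any MRFs $P,Q$ on $G_L$, there are invertible linear operators $T_v$, $v\in V$, with $\|T_v^{\pm1}\|\le3$, such that:*

1. *$T_vT_{v'}=T_{v'}T_v$ whenever $v,v'$ commute;*
2. *$\|(\prod_{v\in I}T_v)q-p\|\le(1+224L)\Delta$ for every context $I$;*
3. *$\|T_vq-q\|\le\|T_vq-T_{v'}q\|$ whenever $v,v'$ commute.*

### 5.3 From Permutations to MRFs

**Definition 3 (Height Model).** A height model of a template is a finite set $Y$, with involutions $\sigma_v$ of $Y$ for $v\in V$ and a function $h:Y\to\{0,\dots,9\}$. The sets $Y_0=h^{-1}(0)$ and $Y_9=h^{-1}(9)$ must be nonempty and of equal size. For commuting $v,v'$ and all $y\in Y$, we require

$$\sigma_v\sigma_{v'}y=\sigma_{v'}\sigma_vy,\qquad h(y)+h(\sigma_v\sigma_{v'}y)=h(\sigma_vy)+h(\sigma_{v'}y).\tag{2}$$

The model has *defect at most $\eta$* if, for each context $I$, the product $\sigma_I=\prod_{v\in I}\sigma_v$ maps at least a $1-\eta$ fraction of $Y_0$ into $Y_9$.

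**Lemma 6.** *Suppose a template has a height model of defect at most $\eta$. Let $\beta,\gamma>0$ and $\kappa=|Y|e^{-\beta}$. Then there are positive pairwise MRFs $P,Q$ on $G_L$ with $\mathrm{TV}(P,Q)\ge1-2\kappa-\gamma$ such that, on every window,*

$$\mathrm{TV}(P_S,Q_S)\le\eta+2\kappa+\gamma,\qquad\mathrm{SKL}(P_S,Q_S)\le18\beta(\eta+2\kappa+\gamma).$$

### 5.4 The Template of a Group

Let $K=\langle g_1,\dots,g_r\mid\mathcal R\rangle$ be a finite presentation, and let $w_2,w_3$ be two words. We may assume that these words and all relators are nonempty and contain no inverses. To arrange this, add a generator $g'$ and a relator $gg'$ for each original generator $g$.

We first draw a diagram of *states* and labeled *arrows*. Each state $s$ has a level $|s|\in\{1,2,3\}$, and each arrow goes up one level.

- Take a state $s_\bot$ of level 1, states $m_1,\dots,m_{2r}$ of level 2, and states $s_1,s_2,s_3$ of level 3. For each $j$, draw $s_\bot\xrightarrow{b_j}m_j\xrightarrow{a_j}s_1$.
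- For each relator, and for each of $w_2,w_3$, write the word as $g_{i_l}\cdots g_{i_1}$ and draw a *zigzag*
$$f_{\mu-1}\xleftarrow{\;a_{2i_\mu-1}\;}f'_\mu\xrightarrow{\;a_{2i_\mu}\;}f_\mu\qquad(\mu=1,\dots,l).$$
The states $f_\mu$ have level 3 and the states $f'_\mu$ have level 2. We take $f_0=s_1$. We take $f_l=s_1$ for a relator and $f_l=s_j$ for $w_j$. All other states of the zigzag are new. The arrow $f'_l\to f_l$ is called *last*.

Write $\bar e$ for the label of an arrow $e$. The letters are $a_j,b_j$ for $1\le j\le2r$, two letters $u_s,z_s$ for each state $s$, and two letters $c_e,d_e$ for each arrow $e$. The contexts are

$$\{u_s,z_s\},\qquad\{c_e,z_s\},\qquad\{c_e,\bar e,d_e\},\qquad\{d_e,u_{s'}\},\qquad\{u_{s_1},u_{s_2},u_{s_3}\},$$

where $s$ ranges over all states in the first, and $e:s\to s'$ ranges over all arrows in the next three. Two letters commute if they share a context, or if one is an $a_j$ and the other is a $b_{j'}$. The types are

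$$\{a_j\}_j,\quad\{b_j\}_j,\quad\{c_e\}_e,\quad\{d_e\}_e,\quad\{z_s\}_s,\quad\{u_s\}_{s\ne s_2,s_3},\quad\{u_{s_2}\},\quad\{u_{s_3}\}.$$

Condition (T1) is immediate. For (T2), the graph between the $a$'s and the $b$'s is complete. Every other graph is a union of stars, because an arrow has one label, one source and one target.

For (T3), suppose two types meet every context. One of them must be among the three $u$-types, to meet $\{u_{s_1},u_{s_2},u_{s_3}\}$. The other must be the $c$-type or the $z$-type, to meet $\{c_e,z_s\}$. Both then miss $\{d_e,u_{s_j}\}$, where $u_{s_j}$ has a different $u$-type and $e$ enters $s_j$. This is a contradiction.

We have thus computed a narrow design $\mathcal D(K,w_2,w_3)$ from the presentation and the two words.

**Theorem 7.**

1. *If $w_2=w_3=1$ in $K$, then $\mathcal D(K,w_2,w_3)$ is sound.*
2. *If $1,w_2,w_3$ are distinct in some amenable quotient of $K$, then it is blind.*
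3. *If they are distinct in some finite quotient of $K$, then it is strongly blind.*

Lemmas 4–6 and Theorem 7 are proved in Appendices A.1–A.5.

## 6 GANs with MRFs

Consider the objective $\min_Q\sum_S\delta(P_S,Q_S)$, and suppose that the generator respects the graph exactly. Theorem 1 says that no procedure can check, for every choice of windows, whether a small loss guarantees a good joint fit. Sufficient conditions remain available. For example, the bags of a tree decomposition are always sound, by inequality (3) below.

The obstruction concerns small loss, not zero loss. Our windows cover every edge of $G_L$, and edge marginals determine a positive pairwise MRF. So a blind design can have the correct unique minimizer while also having near-minimizers that are almost singular to the target.

The results cover real-valued variables. Replacing each symbol by a subinterval of $[0,1]$ gives positive densities and preserves every $f$-divergence. They also cover Wasserstein discriminators on one-hot categorical data, since $\sqrt2\,\mathrm{TV}\le\mathrm W_1\le\sqrt{2m}\,\mathrm{TV}$ on $m$ such variables.

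Our counterexamples use unbounded alphabets and potentials, and our windows need not be connected. We make no claim about (1) with KL on both sides. The constants 7 and 41 have not been optimized. We leave open whether the set of sound designs is recursively enumerable.

## References

K. Auinger, J. Bitterlich and M. Otto. Finite approximation of free groups with an application to the Henckell–Rhodes problem. arXiv:2208.03273, 2022.

Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68, 2004.

M. Bestvina and N. Brady. Morse theory and finiteness properties of groups. *Invent. Math.* 129, 1997.

P. Birmpa and E. J. Hall. Graph-informed adversarial modeling: Infimal subadditivity of interpolative divergences. arXiv:2603.20025, 2026.

C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*, 2017.

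M. Ding, C. Daskalakis and S. Feizi. GANs with conditional independence graphs: On subadditivity of probability divergences. *AISTATS*, 2021.

I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.

F. Haglund and D. Wise. Special cube complexes. *Geom. Funct. Anal.* 17, 2008.

O. Kharlampovich. A finitely presented solvable group with unsolvable word problem. *Izv. Akad. Nauk SSSR Ser. Mat.* 45, 1981.

O. Kharlampovich, A. Myasnikov and M. Sapir. Algorithmically complex residually finite groups. *Bull. Math. Sci.* 7, 2017.

L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory* 69, 2023.

C. T. Li. A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107, 2024.

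K. A. Mihailova. The occurrence problem for direct products of groups. *Dokl. Akad. Nauk SSSR* 119, 1958.

P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B* 58, 1993.

W. Slofstra. The set of quantum correlations is not closed. *Forum Math. Pi* 7, 2019.

D. Straszak and N. K. Vishnoi. Maximum entropy distributions: Bit complexity and stability. *COLT*, 2019.

## Appendix A: Proofs

### A.1 Proof of Lemma 4

Letters of the same type share a hub and do not commute. Now let $v,v'$ have types $\tau<\tau'$. Every edge lies in a tape, and a tape meets only regions of its own two types. So $R_v$ and $R_{v'}$ can touch only on the two tapes between $\tau$ and $\tau'$.

On such a tape, let $i,i'$ be their cut points. The regions occupy nodes $0,\dots,i-1$ and $i'+1,\dots,L+1$, so they touch exactly when $i'<i$. This means $\nu(v')<\nu(v)$ on the first tape and $\nu(v')>\nu(v)$ on the second. Hence they do not touch exactly when $\nu(v)=\nu(v')$. By (T2), this holds exactly when $v,v'$ commute.

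It follows that $S_I$ avoids the regions of the letters in $I$. A triple on a tape avoids the regions of a context supplied by (T3).

Finally, $S_I$ has one cut point on each tape incident to a type of $I$, because commuting letters share their cut points on the tapes between them. Thus $|S_I|=5+2(3+15)=41$ if $|I|=3$, and $|S_I|=6+2(1+12)=32$ if $|I|=2$. $\square$

### A.2 Proof of Lemma 5

Write $\rho_A=\rho(P_A,Q_A)$. Marginalization does not increase $\rho$, and appending a common conditional law to both distributions preserves it.

If $X_A\perp X_B\mid X_C$ under both $P$ and $Q$, then

$$\rho_{A\cup B\cup C}\le\rho_{A\cup C}+2\rho_{B\cup C}.\tag{3}$$

This is the hybrid argument of Ding et al. (2021). The distribution $P_{A\cup C}Q_{B|C}$ is at distance $\rho_{A\cup C}$ from $Q_{A\cup B\cup C}$. Its distance from $P_{A\cup B\cup C}$ is $\rho(P_{B\cup C},P_CQ_{B|C})\le\rho_{B\cup C}+\rho_C\le2\rho_{B\cup C}$.

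**The operators.** Let $P_v,Q_v$ be the conditional densities of $X_{R_v}$ given $X_{\partial R_v}$. Where they are undefined, choose any fixed density. In $L^1$, set

$$T_v\psi=\psi+(P_v-Q_v)\int\psi\,dx_{R_v}.$$

Since $P_v-Q_v$ integrates to zero, changing the plus sign to a minus sign gives the inverse. Both operators have norm at most 3.

In $L^2$, let $e_v$ be $\sqrt{P_v}-\sqrt{Q_v}$, normalized in $L^2(dx_{R_v})$ for each value of $x_{\partial R_v}$. Take $e_v=0$ where this difference vanishes. Set

$$T_v\psi=\psi-2e_v\int e_v\psi\,dx_{R_v}.$$

This is a unitary involution.

If $\psi$ does not depend on $x_{R_v}$, the first operator sends $\psi Q_v$ to $\psi P_v$. The second sends $\psi\sqrt{Q_v}$ to $\psi\sqrt{P_v}$.

**Part 1.** If $v,v'$ commute, then $R_v\cup\partial R_v$ is disjoint from $R_{v'}$, and vice versa. The operators commute by Fubini's theorem.

**Part 2.** Let $U$ be the complement of $\bigcup_{v\in I}R_v$. The Markov property gives $Q=Q_U\prod_{v\in I}Q_v$, and likewise for $P$. So $(\prod_{v\in I}T_v)q$ represents the density $Q_U\prod_{v\in I}P_v$, whose distance from $P$ is $\rho_U$.

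On a tape, the nodes $\{0,j\}$ separate $\{1,\dots,j-1\}$ from $j+1$. Applying (3) along the tape bounds the distance on the whole tape, including its hubs, by $2L\Delta$.

The set $U\setminus S_I$ consists of at most one segment $J$ in the interior of each of the 56 tapes. Each segment has $\partial J\subseteq S_I$, and $J\cup\partial J$ lies in its tape. Add these segments to $S_I$ one at a time, using (3) with $B=J$ and $C=\partial J$. This gives $\rho_U\le\Delta+56\cdot4L\Delta$.

**Part 3.** Let $U$ be the complement of $R_v\cup R_{v'}$. The vectors $T_vq$ and $T_{v'}q$ represent $Q_UP_vQ_{v'}$ and $Q_UQ_vP_{v'}$. Integrating out $R_{v'}$ shows that their distance is at least $\rho(Q_UP_v,Q_UQ_v)$. This equals $\|T_vq-q\|$. $\square$

### A.3 Proof of Lemma 6

We will store a group element across the graph, with each region holding one coset. The following lemma shows that checks on edges suffice to make the cosets consistent.

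**Lemma 8.** *Let $\Gamma$ be generated by elements $t_v$, $v\in V$, that commute whenever their letters do. Suppose that, for each $v$, deleting $t_v^{\pm1}$ from words defines an endomorphism $r_v$ of $\Gamma$. Let $\Gamma^v=\langle t_{v'}:v'\ne v\rangle$ be its image. For each $v$, let $C_v$ be a right coset of $\Gamma^v$. If $C_v\cap C_{v'}\neq\varnothing$ for all non-commuting $v,v'$, then $\bigcap_vC_v$ has exactly one element.*

*Proof.* The maps $r_v$ commute, $r_v$ fixes $\Gamma^v$ pointwise, and $r_{v'}(\Gamma^v)\subseteq\Gamma^v$. An element of $\bigcap_v\Gamma^v$ is fixed by the composition of all the $r_v$, so it is trivial. This proves uniqueness.

For existence, we may translate all cosets on the right by a common element. We also use the following observation:

$$\text{if }C_v\text{ meets }\Gamma^{v'},\text{ then }r_{v'}(C_v)\subseteq C_v.\tag{4}$$

Indeed, $C_v=\Gamma^vg$ for some $g\in\Gamma^{v'}$, and so $r_{v'}(C_v)=r_{v'}(\Gamma^v)g$.

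We argue by induction on $|V|$, the case $|V|=1$ being trivial. First we show that all pairs of cosets meet.

Suppose $C_v$ and $C_{v'}$ both meet $C_{v''}$, where $v''$ is a third letter. Translate so that $C_{v''}=\Gamma^{v''}$. The images under $r_{v''}$ of the other cosets satisfy the hypotheses of the lemma in the group $\Gamma^{v''}$, with letters $V\setminus\{v''\}$. By induction they have a common element. By (4), that element lies in $C_v\cap C_{v'}$.

Meeting is therefore transitive. So $C_v$ meets $C_{v'}$ whenever $v,v'$ are connected in the graph of non-commuting pairs. If they are not connected, the generators in the component of $v'$ commute with all the other generators. Then $\Gamma=\Gamma^v\Gamma^{v'}$, and every right coset of $\Gamma^v$ meets every right coset of $\Gamma^{v'}$.

Now suppose that $C_{v_1},\dots,C_{v_k}$ have a common element, and translate it to $1$. Any further coset $C_v$ meets each $\Gamma^{v_j}$. For $g\in C_v$, observation (4) shows that $r_{v_1}\cdots r_{v_k}(g)$ lies in $C_v$. It also lies in every $\Gamma^{v_j}$. Adding the cosets one at a time completes the proof. $\square$

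**Step 1: a group that records heights.** Let $\mathbf e_v$ be the standard basis vectors of $\mathbb Z^V$. Define involutions of $2^V\times Y\times\mathbb Z^V$ by

$$t_v(A,y,\mathbf n)=\begin{cases}\big(A,\ \sigma_vy,\ \mathbf n+(h(\sigma_vy)-h(y))\mathbf e_v\big),&v\in A,\\(A,y,\mathbf n),&v\notin A.\end{cases}$$

Let $\Gamma$ be the group they generate. By (2), commuting letters give commuting generators. A word with $t_v$ deleted acts on the sheet $A$ as the original word acts on the sheet $A\setminus\{v\}$. Deletion is therefore well defined on $\Gamma$, and Lemma 8 applies.

Write $g(V,y,0)=(V,\,g\cdot y,\,\mathbf n(g,y))$. This defines an action $g\cdot y$ of $\Gamma$ on $Y$. Telescoping gives

$$h(g\cdot y)=h(y)+\sum_v\mathbf n_v(g,y).\tag{5}$$

Only $t_v$ changes the $v$-th counter. Hence $\mathbf n_v(g,y)$ depends only on $y$ and the coset $\Gamma^vg$.

**Step 2: a nearly invariant finite set.** Let $\#_v(g)$ be the least number of occurrences of $t_v$ in a word for $g$. It is constant on each coset $\Gamma^vg$. Put

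$$F_m=\{g\in\Gamma:\#_v(g)\le m\text{ for all }v\}.$$

An element of $\Gamma$ is determined by the images of the finitely many points $(A,y,0)$. For an element of $F_m$, each counter of each image has absolute value at most $9m$. So $|F_m|$ is bounded by a polynomial in $m$. Consequently $|F_{m+1}|\le(1+\gamma/2)|F_m|$ for some $m$. Fix this $m$ and put $F=F_m$.

For a context $I$, the element $t_I=\prod_{v\in I}t_v$ satisfies $t_IF\subseteq F_{m+1}$. Thus $t_Ig\in F$ for all but a $\gamma/2$ fraction of $g\in F$.

**Step 3: the MRFs.** The variable at node $i$ of $G_L$ consists of a point $y_i\in Y$ and, for each $v$ with $i\in R_v$, a right coset of $\Gamma^v$ that meets $F$. These alphabets are finite. Call an edge *satisfied* if its two ends hold the same point of $Y$, and all cosets held at its two ends pairwise intersect. Call a configuration *valid* if every edge is satisfied.

In a valid configuration, all nodes hold the same $y$, because $G_L$ is connected. All nodes of $R_v$ hold the same coset $C_v$, because $R_v$ is connected and intersecting cosets of one subgroup are equal. By Lemma 4, the cosets of non-commuting letters intersect. Lemma 8 then gives a unique $g$ with $C_v=\Gamma^vg$ for all $v$. Since each $C_v$ meets $F$, we have $\#_v(g)\le m$ for all $v$, that is, $g\in F$. Conversely, each $(y,g)\in Y\times F$ gives a valid configuration. So valid configurations correspond bijectively to $Y\times F$.

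Each term on the right of (5) can be evaluated from the variable at one hub. Hence there is a sum $E(x)$ of single-node functions that equals $h(g\cdot y)$ on valid configurations. Let $W(x)$ count the unsatisfied edges, and define the positive pairwise MRFs

$$P^\lambda(x)\propto e^{\beta E(x)-\lambda W(x)},\qquad Q^\lambda(x)\propto e^{-\beta E(x)-\lambda W(x)}.$$

As $\lambda\to\infty$, they converge to distributions $P^\infty,Q^\infty$ on the valid configurations.

**Step 4: the distances.** Change coordinates on $Y\times F$ from $(y,g)$ to $(y',g)$, where $y'=g\cdot y$. Under $P^\infty$ and $Q^\infty$, the element $g$ is uniform on $F$. The point $y'$ is independent of it, with weights $e^{\beta h(y')}$ and $e^{-\beta h(y')}$ respectively.

Let $P^*$ and $Q^*$ be uniform on $Y_9\times F$ and $Y_0\times F$ in these coordinates. Then $\mathrm{TV}(P^\infty,P^*)\le\kappa$ and $\mathrm{TV}(Q^\infty,Q^*)\le\kappa$. In particular, $\mathrm{TV}(P^\infty,Q^\infty)\ge1-2\kappa$.

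Given a window $S$, choose a context $I$ as in Lemma 4. Consider the injective map

$$(y',g)\mapsto(\sigma_Iy',\,t_Ig).$$

It preserves $y$, and it preserves $\Gamma^vg$ for every $v\notin I$. So it changes no variable in $S$. It sends at least a $1-\eta-\gamma/2$ fraction of $Y_0\times F$ into $Y_9\times F$, and these two sets have the same size. Therefore $\mathrm{TV}(P^*_S,Q^*_S)\le\eta+\gamma/2$, and

$$\mathrm{TV}(P^\infty_S,Q^\infty_S)\le\eta+2\kappa+\gamma/2.$$

On valid configurations, $\log(P^\infty/Q^\infty)$ takes values in an interval of length $18\beta$. The same is then true of the marginals on $S$. This gives $\mathrm{SKL}(P_S^\infty,Q_S^\infty)\le18\beta\,\mathrm{TV}(P^\infty_S,Q^\infty_S)$.

Finally, $\log(P^\lambda/Q^\lambda)$ is bounded uniformly in $\lambda\ge0$. So all these divergences converge as $\lambda\to\infty$, and any sufficiently large $\lambda$ proves Lemma 6. $\square$

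### A.4 Proof of Theorem 7(1)

Fix either choice of $\rho$, and denote each operator of Lemma 5 by its letter. For two vectors constructed from $(P,Q)$, write $\psi\approx\psi'$ if $\|\psi-\psi'\|\le c\Delta$ for a finite constant $c$ independent of $P$ and $Q$. This is an equivalence relation. It is preserved by the operators and by their inverses.

Put $\xi_s=u_sq$. For an arrow $e:s\to s'$, the contexts give

$$z_s\xi_s\approx p,\qquad z_sc_eq\approx p,\qquad d_e\,\bar e\,c_eq\approx p,\qquad d_e\xi_{s'}\approx p.$$

The first two imply $c_eq\approx\xi_s$. The last two then imply

$$\bar e\,\xi_s\approx\xi_{s'}.\tag{6}$$

Let $\xi=\xi_{s_1}$, $A_i=a_{2i}a_{2i-1}^{-1}$ and $B_i=b_{2i}b_{2i-1}^{-1}$. Every $A_i$ commutes with every $B_{i'}$. By (6), $a_jb_j\xi_{s_\bot}\approx\xi$ for all $j$. Hence $A_iB_i\xi\approx\xi$.

For a word $\omega$, let $\omega(A)$ be the operator obtained by substituting $A_i$ for $g_i$. Following the zigzags and using (6), we get

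$$\omega(A)\xi\approx\xi\quad(\omega\in\mathcal R),\qquad w_j(A)\xi\approx\xi_{s_j}\quad(j=2,3).$$

The words $\omega$ with $\omega(A)\xi\approx\xi$ form a subgroup $N$ of the free group. This subgroup is normal. Indeed, for $\omega\in N$,

$$A_i^{\mp1}\omega(A)A_i^{\pm1}\xi\approx A_i^{\mp1}\omega(A)B_i^{\mp1}\xi=A_i^{\mp1}B_i^{\mp1}\omega(A)\xi\approx\xi.$$

Since $N$ contains $\mathcal R$, it contains $w_2$ and $w_3$. Thus $u_{s_1}q\approx u_{s_2}q\approx u_{s_3}q$.

These three letters commute, so Lemma 5(3) gives $u_{s_j}q\approx q$ for each $j$. Their common context now yields

$$p\approx u_{s_1}u_{s_2}u_{s_3}q\approx q.$$

That is, $\rho(P,Q)\le c\max_S\rho(P_S,Q_S)$. The two choices of $\rho$ give (1) for TV and for $\mathrm H^2$. The comparison between $\mathrm H^2$ and JS gives it for JS. $\square$

### A.5 Proof of Theorem 7(2) and (3)

Let $\pi_1,\dots,\pi_r$ be permutations of a nonempty finite set $\Phi$. Call $k\in\Phi$ *good* if $\omega(\pi)k=k$ for every relator $\omega$, and the points $k,w_2(\pi)k,w_3(\pi)k$ are distinct. Let $\Phi^\circ$ be the set of good points. We construct a height model of defect at most $1-|\Phi^\circ|/|\Phi|$. Each involution is denoted by its letter, and the identity counts as an involution.

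**The set and the heights.** Every permutation is a product of two involutions, so we can write $\pi_i=\iota_{2i}\iota_{2i-1}$. Let $Z$ be the disjoint union of the following two sets.

- The *plane* is $(\Phi\times\{0,1\})^2$. The point $(k,\epsilon;k',\epsilon')$ has height $1+\epsilon+\epsilon'$. The letter $a_j$ acts on the first factor by $(k,\epsilon)\mapsto(\iota_jk,1-\epsilon)$. The letter $b_j$ acts in the same way on the second factor.
- The *base* is $\Phi\times\{0,\dots,2r\}^2$. The height of a point is the number of nonzero entries among its last two coordinates. The letter $a_j$ exchanges the values $0$ and $j$ in the second coordinate, and $b_j$ does so in the third. Put $o_k=(k,0,0)$.

Let $Y=Z\sqcup Z^*$, where $Z^*$ is a mirror copy of $Z$, with $y^{**}=y$ and $h(y^*)=9-h(y)$. All letters will commute with the mirror map. Then $Y_0=\{o_k:k\in\Phi\}$ and $Y_9=\{o_k^*:k\in\Phi\}$. Condition (2) holds for $a_j,b_{j'}$, since they act on different coordinates and the height is a sum over coordinates.

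**Placing the states in the plane.** Define injections $\zeta_s$ from $\Phi$ into the plane, with $h(\zeta_s(k))=|s|$, as follows. Set

$$\zeta_{s_\bot}(k)=(k,0;k,0),\qquad\zeta_{m_j}=b_j\zeta_{s_\bot},\qquad\zeta_{s_1}(k)=(k,1;k,1).$$

Along each zigzag, set $\zeta_{f'_\mu}=a_{2i_\mu-1}\zeta_{f_{\mu-1}}$ and $\zeta_{f_\mu}=a_{2i_\mu}\zeta_{f'_\mu}$. Omit the second assignment at the end of a relator, where $\zeta_{s_1}$ is already defined. In particular, $\zeta_{s_j}(k)=(w_j(\pi)k,1;k,1)$ for $j=2,3$. Comparing both factors gives

$$\zeta_{s_i}(k)\ne\zeta_{s_j}(k')\qquad\text{for }i\ne j,\ k\in\Phi^\circ,\ k'\in\Phi.\tag{7}$$

Put $\Phi_e=\Phi^\circ$ for last arrows and $\Phi_e=\Phi$ for all other arrows. Put $\Phi_s=\Phi^\circ$ for $s\in\{s_2,s_3\}$ and $\Phi_s=\Phi$ for all other states. Let $\theta_e=\iota_j$ for the arrow $m_j\to s_1$, and let $\theta_e$ be the identity otherwise. For every arrow $e:s\to s'$, the set $\Phi_e$ is $\theta_e$-invariant and lies in $\Phi_s\cap\Phi_{s'}$. Moreover,

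$$\bar e\,\zeta_s(k)=\zeta_{s'}(\theta_ek)\qquad(k\in\Phi_e).\tag{8}$$

**The remaining letters.** Each remaining letter exchanges the pairs listed below and their mirror images. It fixes every other point. Here $e:s\to s'$.

| Letter | Exchanged pairs | Range |
|---|---|---|
| $z_s$ | $o_k\leftrightarrow\zeta_s(k)^*$ | $k\in\Phi_s$ |
| $u_s$ | $o_k\leftrightarrow\zeta_s(k)$ | $k\in\Phi_s$ |
| $u_{s_i}$, in addition | $\zeta_{s_j}(k)\leftrightarrow\zeta_{s_{j'}}(k)^*$, where $\{i,j,j'\}=\{1,2,3\}$ | $k\in\Phi^\circ$ |
| $c_e$ | $o_k\leftrightarrow\zeta_s(k)$ and $\bar eo_k\leftrightarrow\bar e\zeta_s(k)$ | $k\in\Phi_e$ |
| $d_e$ | $o_k\leftrightarrow(\bar e\zeta_s(k))^*$ and $\bar eo_k\leftrightarrow\zeta_s(k)^*$ | $k\in\Phi_e$ |

For each letter, the pairs are disjoint. This follows from the injectivity of the maps $\zeta_s$, from comparing heights, and from (7).

**Cubes.** For a context $I$ and $k$ in the range shown below, the orbit of $o_k$ under the letters of $I$ is a *cube*. This means that it has $2^{|I|}$ points, the letters commute on it, and

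$$h\Big(\prod_{v\in J}v\;o_k\Big)=\sum_{v\in J}h(vo_k)\qquad\text{for all }J\subseteq I.$$

Each row is read off from the previous table, using (8) in the fourth row.

| Context | Range | Points of the cube | Values of $h(vo_k)$ |
|---|---|---|---|
| $u_s,z_s$ | $\Phi_s$ | $o_k,\ \zeta_s(k)$ and mirrors | $\lvert s\rvert,\ 9-\lvert s\rvert$ |
| $c_e,z_s$ | $\Phi_e$ | $o_k,\ \zeta_s(k)$ and mirrors | $\lvert s\rvert,\ 9-\lvert s\rvert$ |
| $c_e,\bar e,d_e$ | $\Phi_e$ | $o_k,\ \bar eo_k,\ \zeta_s(k),\ \bar e\zeta_s(k)$ and mirrors | $\lvert s\rvert,\ 1,\ 8-\lvert s\rvert$ |
| $d_e,u_{s'}$ | $\Phi_e$ | $o_k,\ \zeta_{s'}(k),\ \zeta_{s'}(\theta_ek)^*,\ o^*_{\theta_ek}$ | $9-\lvert s'\rvert,\ \lvert s'\rvert$ |
| $u_{s_1},u_{s_2},u_{s_3}$ | $\Phi^\circ$ | $o_k,\ \zeta_{s_1}(k),\ \zeta_{s_2}(k),\ \zeta_{s_3}(k)$ and mirrors | $3,\ 3,\ 3$ |

The values in each row sum to 9. So every context maps $o_k$ into $Y_9$ whenever $k$ is good, which is the claimed bound on the defect.

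**Checking (2).** Take two letters in a common context. Condition (2) holds on the cubes of that context. It also holds on any orbit of the two letters that contains no point moved by both, since one of the letters then fixes the orbit pointwise. It therefore suffices to show that every point moved by both letters lies in one of these cubes. We take the rows in order.

1. The letter $z_s$ moves only points of the listed cubes.
2. Among the points moved by $z_s$, the letter $c_e$ moves only those with $k\in\Phi_e$.
3. Every pair of letters includes $c_e$ or $d_e$, and these move only points of the listed cubes.
4. Outside the listed cubes, $d_e$ moves only points $\bar eo_k$, points $\zeta_s(k)$, and their mirrors. The letter $u_{s'}$ fixes all of these. It moves only points $o_k$, plane points of height $|s'|=|s|+1$, and their mirrors.
5. Every pair of letters includes $u_{s_2}$ or $u_{s_3}$, and these move only points of the listed cubes.

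This completes the height model.

**Part 2.** Let $\bar K$ be the amenable quotient. By Følner's criterion, for every $\varepsilon'>0$ there is a nonempty finite $\Phi\subseteq\bar K$ with $|g_i\Phi\setminus\Phi|\le\varepsilon'|\Phi|$ for all $i$. Extend left multiplication by $g_i$, where it stays in $\Phi$, to a permutation $\pi_i$ of $\Phi$.

For a word $\omega$ of length $l$ without inverses, we have $\omega(\pi)k=\omega k$ for all but $l\varepsilon'|\Phi|$ points $k$. So the fraction of good points tends to 1 as $\varepsilon'\to0$, and there are height models of arbitrarily small defect. Apply Lemma 6, choosing first the model, then $\beta$ large and $\gamma$ small. This shows that the design is blind.

**Part 3.** Let $\Phi$ be the finite quotient, with $K$ acting by left multiplication. Every point is good, so one fixed model has defect zero. In Lemma 6, choose $\beta$ so that $\beta|Y|e^{-\beta}$ and $|Y|e^{-\beta}$ are small, and then choose $\gamma$ so that $\beta\gamma$ and $\gamma$ are small. This shows that the design is strongly blind. $\square$

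### A.6 Proofs of Theorem 1, Corollary 2 and Theorem 3

We use two published results.

- **(K)** There is a finitely presented solvable group with undecidable word problem (Kharlampovich, 1981).
- **(KMS)** For every computable function $t$, there is a finitely presented residually finite group whose word problem cannot be solved in time $O(t(n))$ (Kharlampovich, Myasnikov and Sapir, 2017).

For a finite presentation $K$ and a word $w$, put

$$\mathcal D_{K,w}=\mathcal D\big(K\times K,\ (w,1),\ (1,w)\big).$$

This narrow design is computable from $K$ and $w$. By Theorem 7, it is sound if $w=1$ in $K$. If $w\ne1$, it is blind when $K$ is amenable, and strongly blind when $K$ is residually finite.

**Proof of Theorem 1.** Take $K$ from (K). Solvable groups are amenable. So $\mathcal D_{K,w}$ is sound when $w=1$ and blind otherwise. Enumerating the words $w$ gives the required sequence. $\square$

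**Proof of Corollary 2.** Suppose the statement fails for some computable $B$, and keep the same group $K$. Then $w\ne1$ if and only if $\mathcal D_{K,w}$ admits positive pairwise MRFs with $\mathrm{TV}(P,Q)>1/2$ and $\mathrm{TV}(P_S,Q_S)<1/B(n)$ on all windows.

These inequalities are strict, so the node and edge factors may be taken rational. A search over alphabets and rational factors therefore halts exactly when $w\ne1$. A search over consequences of the relators halts exactly when $w=1$. Running both searches decides the word problem, contradicting (K).

The assertion about $\alpha$ follows because $B$ is arbitrary and a design has at most $2^n$ windows. $\square$

**Proof of Theorem 3.** Suppose such a decidable set exists. Testing whether it contains $\mathcal D_{K,w}$ is an algorithm that halts on every pair $(K,w)$. Its running time is bounded by a nondecreasing computable function $t_0$ of the input length.

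For every residually finite $K$, this algorithm accepts exactly when $w=1$. When $K$ is fixed, the input has length at most $n^2$ for all sufficiently large word lengths $n$. So every finitely presented residually finite group has its word problem solvable in time $O(t_0(n^2)+n^2)$. This contradicts (KMS).

For the last assertion, every sound design satisfies the stated inequality, because $\mathrm{JS}\le\mathrm H^2\le\mathrm{KL}\le\mathrm{SKL}$. Every strongly blind design violates it for all $\alpha$. $\square$
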